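\documentclass[10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\U}{\mathrm U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\kk}[1]{|#1\rangle\!\rangle}
\newcommand{\bb}[1]{\langle\!\langle #1|}

\title{\Large\textbf{Optimal Distributed Similarity Estimation of Modular Quantum Circuits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

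\begin{document}
\maketitle

\begin{abstract}
Two circuits on a $d$-dimensional system are assembled from $k\ge2$ unknown unitary modules in total, and each module is kept in its own laboratory. The laboratories share randomness but no entanglement, and they communicate classically. We determine the cost of estimating the normalized Choi overlap of the circuits to additive error $\varepsilon\le1/3$, whenever $d\varepsilon^2\ge2^k$. With forward queries the cost is
\[
\Theta\big(d^{\,1-1/k}\,\varepsilon^{-2/k}\big)
\]
queries per laboratory. For $k\ge3$, inverse queries lower it to $\Theta(d^{\,1-1/(k-1)}\varepsilon^{-2/(k-1)})$. For $k\geq3$ the latter is also the optimal number of bits per laboratory when each laboratory knows its own module exactly. All constants are universal, and the lower bounds allow arbitrary interaction and local quantum memory. Thus the known $\sqrt d/\varepsilon$ law for two devices is the first member of a family whose dimension dependence approaches $d$. The lower bounds come from planting a correlation one hidden vector at a time and showing that no typical transcript can noticeably reduce the variance of the trace of the product of the modules.
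\end{abstract}

\tableofcontents

\section{Introduction}

Cross-platform verification asks whether separate quantum devices do the same thing, using only classical communication between them~\cite{Elben}. For two devices its cost is well understood. Anshu, Landau and Liu~\cite{ALL} settled the comparison of two states. Zheng, Wang, Yu, Xu and Zhang~\cite{ZWYXZ} settled \emph{distributed similarity estimation of quantum channels} (DSEC), showing that the Choi overlap of two $d$-dimensional channels costs $\Theta(\max\{\sqrt d/\varepsilon,1/\varepsilon^2\})$ queries.

Many comparisons involve more than two devices. One platform may run a whole circuit while two others run its halves, or a deep circuit may be cut into stages that are executed separately. One then wants to know whether the pieces \emph{compose} correctly. Pairwise comparisons cannot decide this, because no two pieces need resemble each other. This paper determines the cost of such a test.

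\paragraph*{Problem setup.}
Let $U=U_{k_1}\cdots U_1$ and $V=V_{k_2}\cdots V_1$ be products of unitaries on $\C^d$, with $k_1\ge1$, $k_2\ge0$ and $k=k_1+k_2$. When $k_2=0$ we set $V=I$, which covers comparison with any known target. Each factor, or \emph{module}, belongs to a different laboratory. Using local operations and classical communication (LOCC), the laboratories must estimate the normalized Choi overlap
\begin{equation}
\omega:=\frac{\tr[J_UJ_V]}{d^2}=\frac{|\tr V^\dagger U|^2}{d^2}
\end{equation}
to additive error $\varepsilon$ with probability at least $2/3$. We call this task \emph{$k$-module DSEC}. The case $k_1=k_2=1$ is DSEC for unitary channels.

We consider three kinds of access. With \emph{forward} access a laboratory can apply its module. With \emph{reversible} access it can also apply the inverse. In these two models the cost is the number of queries per laboratory. With \emph{description} access a laboratory knows the matrix of its module, and the cost is the number of bits it broadcasts.

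\paragraph*{Why the two-device argument is not enough.}
Setting all but two modules to the identity gives a lower bound of $\Omega(\sqrt d)$ for forward access~\cite{ZWYXZ,AGL}. Those proofs replace the $T$-th Haar moment by a sum of permutations, an approximation that holds for $T^2\ll d$. A stronger bound has to work beyond this range, where every laboratory already sees many collisions among its own outputs. In the other direction, state tomography after each module costs at least order $d$ queries. This leaves two questions.
\begin{center}
\emph{Where between $\sqrt d$ and $d$ does the cost of comparing modular circuits lie?\\
How much of it can be removed by stronger local control?}
\end{center}

\paragraph*{Our results.}
One formula answers both. Throughout the paper, put
\begin{equation}\label{eq:m}
m:=\begin{cases}k&\text{for forward access},\\ k-1&\text{for reversible or description access},\end{cases}
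\qquad\text{and assume } m\ge2 .
\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
Let $m\ge2$ be as in \eqref{eq:m}, let $0<\varepsilon\le1/3$, and suppose $d\varepsilon^2\ge2^k$. For every division of the $k$ unitary modules between the two circuits, the optimal cost of $k$-module DSEC is
\[
\Theta\big(d^{\,1-1/m}\,\varepsilon^{-2/m}\big).
\]
The implied constants do not depend on $k$, $d$ or $\varepsilon$.
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcccc}
\toprule
\textbf{Access}&\textbf{Cost per laboratory}&$k=2$&$k=3$&$k=4$&\textbf{General $k$}\\
\midrule
Forward&queries&$d^{1/2}$~\cite{ZWYXZ}&$d^{2/3}$&$d^{3/4}$&$d^{1-1/k}$\\
Reversible&queries&not covered&$d^{1/2}$&$d^{2/3}$&$d^{1-1/(k-1)}$\\
Description&bits&not covered&$d^{1/2}$&$d^{2/3}$&$d^{1-1/(k-1)}$\\
\bottomrule
\end{tabular}
\caption{The optimal costs in Theorem~\ref{thm:main} at constant accuracy, for $2^k\le d\varepsilon^2$.}
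\end{table}

At constant accuracy, the cost reaches order $d$ with logarithmically many modules, whereas $O(1)$ queries suffice when the links are quantum. For $k\ge3$, giving every laboratory the inverse of its module saves as much as deleting one module. The dimension dependence persists when one only has to tell $\omega\ge0.99$ from $\omega\le0.01$ (Theorem~\ref{thm:lower}). For $\varepsilon\le1/40$ the same formula gives the cost of estimating the return probability of a black-box circuit cut into $k$ stages (Corollary~\ref{cor:cut}).

The upper bound is a relay. Each laboratory measures copies of its output, and the next laboratory uses the resulting crude estimate as its input.

The lower bound is the main contribution. Write $W=V^\dagger U=X_k\cdots X_1$, with one factor per laboratory. Starting from independent Haar factors, we raise $\tr W$ in order $d$ small steps. Each step tilts the path of one hidden random vector through the modules. Conditioned on the earlier steps, it multiplies a \emph{product} Haar measure by an explicit class function. The terms of degree at least two in that function are controlled by a moment inequality. The linear term is $\tr(\mu_k\cdots\mu_1)$, where $\mu_i$ is the posterior mean of $X_i$ given the transcript. Bounding it separately for each transcript would give only the exponent $1-2/k$. We instead show that the posterior \emph{variance} of $\tr W$ is at least its prior variance minus a very small error. The posterior mean is then small on average, however many rounds are used. The access models differ only in the size of this error.

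\paragraph*{Related works.}
\begin{enumerate}
\item \textbf{\emph{Distributed comparison.}}
The closest work is~\cite{ZWYXZ}, and for $k_1=k_2=1$ the relay reduces to the coherent algorithm given there. The accuracy-dependent lower bound of that paper uses non-unitary channels; the hard instances here are unitary. Ananth, Gulati and Lin~\cite{AGL} independently proved the two-device $\Omega(\sqrt d)$ bound and treated restricted forms of inverse access. Recent work considers state certification under communication limits~\cite{DSW} and modular trace estimation with shared entanglement~\cite{LS}. The value of inverse queries within one laboratory is studied in~\cite{TW}.

\item \textbf{\emph{Communication complexity of matrix products.}}
Describing a vector by a well-aligned member of a public random list goes back to Raz~\cite{Raz}. Klauck and Lim~\cite{KL} proposed the three-party problem of deciding whether $ABC=I$ or $ABC=-I$ for orthogonal matrices, and reduced its hardness to a geometric conjecture. Our description bound for $k=3$ is unconditional, but concerns unitary matrices and an approximate promise. Arunachalam, Girish and Lifshitz~\cite{ArGL} proved an $\Omega(\sqrt d)$ bound for a two-party interleaved trace, using the level inequalities of Ellis, Kindler, Lifshitz and Minzer~\cite{EKLM}. Lemma~\ref{lem:general}(a) is an inequality of that kind, proved directly for the representations needed here.

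\item \textbf{\emph{Sources of the method.}}
Small steps combined with closure under restrictions were used in~\cite{CHHL,RT}, and low-degree Fourier growth of two-party protocols is studied in~\cite{GSTW}. The idea that large rectangles cannot reduce a second moment comes from the Gap-Hamming lower bounds~\cite{CR,Vidick}. Lemma~\ref{lem:forward} is a calculation with Toeplitz operators, whose general theory is classical~\cite{Upmeier}. The exponent $1-1/k$ also occurs in the separations between classical and quantum decision trees~\cite{AA,BS,SSW}. Here the algorithms being bounded are themselves quantum.
\end{enumerate}

Section~\ref{sec:pre} defines the models. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two halves of Theorem~\ref{thm:main}, and Section~\ref{sec:cut} gives the application to circuit cutting. Two moment calculations are placed in the appendix.

\section{Preliminaries}\label{sec:pre}

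\subsection{Notation}
We write $|v|$ for the Euclidean norm, $\|\cdot\|_p$ for Schatten norms, and $\|\cdot\|_{L^q}$ for norms under Haar probability measure. The vectorization of a matrix $K$ is $\kk K$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants.

\subsection{Access Models}
The laboratories start in a product state and have public randomness. They may use arbitrary finite-dimensional local memories, measurements with finitely many outcomes, and any finite number of rounds of broadcast communication. The answer is determined by the transcript and the public randomness. Costs are worst-case bounds for each laboratory.

For the lower bounds, forward queries may be controlled. Reversible queries may apply the module, its inverse, its transpose or its conjugate, also under control. The upper bounds use only uncontrolled queries to the module and, in the reversible model, its inverse. Description access is the classical number-in-hand blackboard model.

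The lower bounds use only the following structure.

\begin{definition}\label{def:family}
A \emph{transcript family} of cost $T$ on $\U(n)^k$ is a finite family $p_\ell(X_1,\dots,X_k)=\prod_ip_{\ell,i}(X_i)$ with $\sum_\ell p_\ell\equiv1$, of one of three types.
\begin{itemize}
\item[(F)] Each factor is $|f|^2$ for a vector-valued polynomial $f$ of degree at most $T$ in the entries of $X_i$.
\item[(R)] The same holds with $f$ a polynomial in the entries and their conjugates.
\item[(D)] Each factor is the indicator of a measurable set. When all arguments but one are fixed, at most $2^T$ of the $p_\ell$ are not identically zero.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:family}
Set $(X_1,\dots,X_k)=(U_1,\dots,U_{k_1},V_{k_2}^\dagger,\dots,V_1^\dagger)$, so that $W:=X_k\cdots X_1=V^\dagger U$. For fixed public randomness, a forward, reversible or description protocol of cost $T$ gives a transcript family of cost $T$ and type (F), (R) or (D), respectively. Type and cost are preserved by substitutions $X_i=G_i(I\oplus X_i')G_i'$ with fixed unitaries $G_i,G_i'$.
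\end{lemma}
\begin{proof}
In a quantum protocol, retain all discarded systems and let $\ell$ record all outcomes, refined to single Kraus operators. Fixing $\ell$ fixes every local operation. The unnormalized final state is therefore a tensor product of local vectors, each obtained from fixed linear maps and at most $T$ queries. A polynomial in the entries of $X_i^\dagger$ becomes a polynomial in those of $X_i$ after complex conjugation, which preserves its norm. This gives (F) and (R). Type (D) is the rectangle property of deterministic protocols, together with the bound on the bits of one player. The last assertion holds because the substitution is affine.
\end{proof}

\subsection{Harmonic Analysis on the Unitary Group}\label{sec:harm}
We recall some standard facts; see~\cite{GW} for the representation theory. Let $n\ge2$, and let $\{Y_t\}$ be a Hilbert--Schmidt orthonormal basis of the anti-Hermitian matrices. Put $\nabla_th(X)=\frac{d}{ds}h(e^{sY_t}X)|_{s=0}$ and $\Delta=\sum_t\nabla_t^2$. Matrix coefficients of the irreducible representation of highest weight $\lambda$ are eigenfunctions of $-\Delta$ with eigenvalue $\sum_i\lambda_i(\lambda_i+n+1-2i)$. Polynomials of degree at most $T$ in $X,\bar X$ involve only weights with $\sum_i|\lambda_i|\le T$, and hence eigenvalues at most $T(n+T)$.

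Let $\cH_{a,b}$ be the space of tensors with $a$ symmetric upper indices and $b$ symmetric lower indices, all of whose contractions vanish. The restrictions $\pi_{a,b}(X)$ of $X^{\otimes a}\otimes\bar X^{\otimes b}$ to these spaces are inequivalent irreducible representations, of highest weight $(a,0,\dots,0,-b)$. Their eigenvalues are at least $n(a+b)$. Their characters are $\chi_{a,b}=h_a\bar h_b-h_{a-1}\bar h_{b-1}$, where $\sum_a\eta^ah_a(X)=\det(I-\eta X)^{-1}$ and $h_{-1}=0$. Consequently, for $0<\eta<1$,
\begin{equation}\label{eq:q}
q_\eta(X):=\frac{1-\eta^2}{|\det(I-\eta X)|^2}=\sum_{a,b\ge0}\eta^{a+b}\chi_{a,b}(X).
\end{equation}

For a unit vector $u\in\C^n$, let $P_{\eta u}$ be the distribution on the unit sphere with density $(1-\eta^2)/|w-\eta u|^{2n}$. This is the Poisson kernel of the ball in $\mathbb R^{2n}$, so $\E h(w)=h(\eta u)$ for harmonic $h$. Taking $h$ linear, or $h(w)=|\langle v,w\rangle|^2-|v|^2|w|^2/n$, gives
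\begin{equation}\label{eq:poisson}
\E w=\eta u,\qquad \E|w-u|^2=2(1-\eta),\qquad \E|\langle v,w\rangle|^2\le\eta^2+1/n\quad(|v|\le1).
\end{equation}

Finally, Haar measure satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(g^2)\le(C/n)\,\E|\nabla g|^2$~\cite{MM}. By Gross's theorem~\cite{Gross}, there is a universal $C_1$ such that
\begin{equation}\label{eq:hyper}
\|e^{(C_1/n)\Delta}g\|_{L^4}\le\|g\|_{L^2}.
\end{equation}
This extends to vector-valued $g$, since $|e^{t\Delta}g|\le e^{t\Delta}|g|$.

\section{Lower Bound}\label{sec:lower}

We first construct distributions $\nu_0,\nu_1,\dots$ on $k$-tuples of unitaries, along which $\tr W$ grows. We then bound what a transcript reveals about one step, and add up the steps.

\subsection{The Hard Distribution}\label{sec:hard}

Fix a dimension $D$ and $\eta\in(0,1)$. After $j$ steps, the following process has produced orthonormal lists $v^i_1,\dots,v^i_j\in\C^D$ for $i=0,\dots,k$. It has also produced a unitary $R_j$ with $R_jv^0_s=v^k_s$ for $s\le j$. Let $S^i_j$ be the orthogonal complement of the $i$-th list. Start with $R_0=I$. Step $j+1$, for $j\le D-2$, is as follows.
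\begin{enumerate}
\item For $0\le i<k$, draw independent uniform unit vectors $v^i_{j+1}\in S^i_j$.
\item Put $u_{j+1}=R_jv^0_{j+1}\in S^k_j$. Draw $v^k_{j+1}$ from $P_{\eta u_{j+1}}$ on the sphere of $S^k_j$.
\item Set $R_{j+1}=QR_j$. Here $Q$ is the special unitary of the plane spanned by $u_{j+1}$ and $v^k_{j+1}$ that sends the first vector to the second, extended by the identity.
\end{enumerate}
To sample $\nu_j$, run $j$ steps. Then draw the $X_i$ independently from Haar measure subject to $X_iv^{i-1}_s=v^i_s$ for $s\le j$. In particular, $\nu_0$ is product Haar measure, under which $\E|\tr W|^2=1$.

\begin{lemma}\label{lem:trace}
Under $\nu_r$ the following hold.
\begin{itemize}
\item[(a)] If $r\le D/10$, then $\re\tr W\ge\eta r/2-10\sqrt{r\eta^2+2}$ with probability at least $0.99$.
\item[(b)] $\E\|W-I\|_1\le2r\sqrt{2(1-\eta)}+2(D-r)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $Q\in\mathrm{SU}(2)$, the matrix $Q-I$ is a multiple of a unitary. Hence
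\[
\|R_j-I\|_1\le2\sum_{s\le j}|v^k_s-u_s|\le4j.
\]
Since $W-R_r$ has rank at most $D-r$, part (b) follows from \eqref{eq:poisson}.

For (a), write $\tr W=\sum_{j\le r}z_j+z'$, where $z_j=\langle v^0_j,v^k_j\rangle$ and $z'$ is the trace of the compression of $W$ to $S^0_r$. Conditioned on the first $j$ steps, with $j<r$, equation \eqref{eq:poisson} gives
\[
\re\E z_{j+1}\ge\eta\Big(1-\frac{\|R_j-I\|_1}{D-j}\Big)\ge\frac\eta2,\qquad \E|z_{j+1}|^2\le\eta^2+\frac1{D-j}.
\]
Conditioned on all $r$ steps, $z'$ is the trace of a fixed contraction times a Haar unitary. It has mean zero and second moment at most $1$. Thus $\tr W$ differs from the sum of the conditional means by a martingale of variance at most $r\eta^2+2$. Apply Chebyshev's inequality.
\end{proof}

Condition on the first $j$ steps and put $n=D-j$. Choose unitaries $G_i$ whose first $j$ columns are the $v^i_s$, with $G_k=R_jG_0$. Under both $\nu_j$ and $\nu_{j+1}$ we can write $X_i=G_i(I_j\oplus X_i')G_{i-1}^\dagger$ with $X_i'\in\U(n)$.

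\begin{lemma}\label{lem:density}
Under this conditioning, $\nu_j$ makes $X_1',\dots,X_k'$ independent and Haar distributed. Their law under $\nu_{j+1}$ has density $q_\eta(X_k'\cdots X_1')$ with respect to product Haar measure.
\end{lemma}
\begin{proof}
The first claim is the definition of $\nu_j$. For the second, put $W'=X_k'\cdots X_1'$ and adjoin an independent uniform unit vector $v\in\C^n$. Under $\nu_j$, the vectors $v,X_1'v,\dots,W'v$ are independent and uniform. Given these vectors, the $X_i'$ are independent and Haar subject to producing them. The law $\nu_{j+1}$ changes only the distribution of the last vector, by the factor $(1-\eta^2)/|(W'-\eta I)v|^{2n}$.

Now average over $v$. Computing the volume of $\{x:|Ax|\le1\}$ in polar coordinates gives $\E|Av|^{-2n}=|\det A|^{-2}$ for invertible complex $A$. Finally, $|\det(W'-\eta I)|=|\det(I-\eta W')|$.
\end{proof}

\subsection{Posterior Moments}

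Fix a transcript family on $\U(n)^k$, and let its arguments be independent and Haar distributed. Given a transcript $\ell$ of positive probability, the $X_i$ remain independent, with densities $F_{\ell,i}=p_{\ell,i}/\E p_{\ell,i}$. For any probability density $F$ on $\U(n)$, define
\[
\mu=\E[F(X)X],\qquad \Sigma=\E\big[F(X)\kk X\bb X\big].
\]
For $F=1$ these equal $0$ and $I/n$.

\begin{definition}
Let $0<\beta\le\alpha$. A density $F$ has an \emph{$(\alpha,\beta)$-splitting} if $\Sigma=I/n+A+B$, where
\[
A\succeq\kk\mu\bb\mu,\qquad \tr A\le\alpha,\qquad \|B\|_\infty\le\beta,\qquad \|B\|_2^2\le\alpha\beta.
\]
\end{definition}

The large part $A$ of the deviation from Haar measure is positive. The next lemma shows that a loss of variance must therefore involve the small part $B$.

\begin{lemma}\label{lem:variance}
Let $X_1,\dots,X_k$ be independent, with means $\mu_i$ and with densities that have $(\alpha,\beta)$-splittings. Then
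\[
\E|\tr(X_k\cdots X_1)|^2\ \ge\ 1+|\tr(\mu_k\cdots\mu_1)|^2-2^k\alpha^{k-1}\beta.
\]
\end{lemma}
\begin{proof}
Let $Z\mapsto\widehat Z$ be the linear map sending $\kk K\bb{K'}$ to $K\otimes\overline{K'}$. It preserves the Hilbert--Schmidt norm. We have $\widehat\Sigma_i=\E[X_i\otimes\bar X_i]$, and $\Pi=\widehat{I/n}$ is the rank-one projector onto the invariant vector. Since $\Pi\widehat\Sigma_i=\widehat\Sigma_i\Pi=\Pi$,
\[
\E|\tr(X_k\cdots X_1)|^2=\tr(\widehat\Sigma_k\cdots\widehat\Sigma_1)=1+\tr\big[(\widehat A_k+\widehat B_k)\cdots(\widehat A_1+\widehat B_1)\big].
\]
Write $A_i=\sum_s\kk{K_{i,s}}\bb{K_{i,s}}$, with $K_{i,0}=\mu_i$ and $\sum_s\|K_{i,s}\|_2^2\le\alpha$. Expand the product into $2^k$ terms.

The term with no $B$ is $\sum_{s_1,\dots,s_k}|\tr(K_{k,s_k}\cdots K_{1,s_1})|^2$, which is at least $|\tr(\mu_k\cdots\mu_1)|^2$.

A term with one $B$ equals $\sum_K\bb{K^\dagger}B_i\kk{K^\dagger}$, where $K$ runs over the cyclically ordered products of the other $k-1$ families. Its modulus is at most $\beta\sum_K\|K\|_2^2\le\beta\alpha^{k-1}$.

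A term with at least two $B$'s is bounded by the product of the Hilbert--Schmidt norms of its factors. This is at most $\alpha\beta\cdot\alpha^{k-2}$.
\end{proof}

We obtain splittings in two ways. The first uses only a bound on the information in the posterior, and is proved in Appendix~\ref{app:general}. The second uses forward access, and is proved in Section~\ref{sec:technical}.

\begin{lemma}\label{lem:general}
Let $F$ be a probability density on $\U(n)$ with $\E F^2\le e^L$, where $L\ge4$.
\begin{itemize}
\item[(a)] For $s=a+b\ge1$, we have $\|\E[F\pi_{a,b}]\|_2\le\big(e^2\max\{L,2s\}/n\big)^{s/2}$.
\item[(b)] $F$ has a $(32L/n,\,32/n)$-splitting.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:forward}
Let $F=|f|^2$ be a probability density on $\U(n)$, where $f$ is a vector-valued polynomial of degree at most $T$ in the entries of $X$, and $1\le T\le n/2$. Then $F$ has a $(10T/n,\,10T/n^2)$-splitting.
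\end{lemma}

The extra factor $T/n$ in the second parameter of Lemma~\ref{lem:forward} accounts for the difference between $k$ and $k-1$ in the main theorem.

\subsection{A Single Step}

\begin{proposition}\label{prop:step}
For each $\eta_0<1$ there are constants $c,C$ with the following property. Let $n\ge\max\{C,k\}$, $0<\eta\le\eta_0$ and $\log n\le T\le cn$. Take a transcript family of cost $T$ on $\U(n)^k$, with $m=k$ for type (F) and $m=k-1$ otherwise. Then, under product Haar measure,
\[
\sum_\ell\big|\E[p_\ell\,(q_\eta(W)-1)]\big|\le\frac Cn\Big(\sqrt\delta+\delta+n^{-1/2}\Big),\qquad \delta:=n\eta^2(CT/n)^m.
\]
\end{proposition}
\begin{proof}
The left side is $\E_\ell|\E[q_\eta(W)-1\mid\ell]|$. Set $L=C_2T$ for a sufficiently large universal $C_2$. Call $\ell$ \emph{good} if $\E F_{\ell,i}^2\le e^L$ for every $i$, and \emph{bad} otherwise.

\paragraph*{Bad transcripts.}
For types (F) and (R), all transcripts are good. Indeed, if $f$ has degree at most $T\le n$, then \eqref{eq:hyper} gives
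\[
\|f\|_{L^4}\le\|e^{-(C_1/n)\Delta}f\|_{L^2}\le e^{2C_1T}\|f\|_{L^2}.
\]
For type (D), we have $\E F_{\ell,i}^2=1/\E p_{\ell,i}$. Fix all arguments other than $X_i$. At most $2^T$ transcripts remain possible, so those with $\E p_{\ell,i}<2^{-T}n^{-4}$ have total probability at most $n^{-4}$. Thus, in every case, $\Pr[\text{bad}]\le kn^{-4}\le n^{-3}$.

Let $J=\lfloor n/(2e^4)\rfloor$. The characters in \eqref{eq:q} are orthonormal, so the terms with $a+b>J$ have total $L^2$ norm at most $Cn^{-3/2}$. The remaining terms have total $L^2$ norm at most $(1-\eta^2)^{-1}$. By Cauchy--Schwarz, they contribute at most $Cn^{-3/2}$ on bad transcripts. It remains to treat $1\le a+b\le J$ on good transcripts.

\paragraph*{Degrees two and higher.}
Put $\rho=e^2L/n$, and choose $c$ so that $\rho\le1/e$. For $2\le s\le J$ we claim that
\[
\big(e^2\max\{L,2s\}/n\big)^{s/2}\le\rho\,e^{-(s-2)/2}.
\]
This is immediate when $2s\le L$. For the other case, the function $\frac s2\log(2e^2s/n)$ is at most $\log\rho$ at $s=2$, and has derivative at most $-1/2$ on $[2,J]$.

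By conditional independence and Lemma~\ref{lem:general}(a), for $s=a+b$,
\[
|\E[\chi_{a,b}(W)\mid\ell]|\le\prod_{i=1}^k\|\E[F_{\ell,i}\pi_{a,b}]\|_2\le\rho^ke^{-(s-2)}.
\]
There are $s+1$ pairs $(a,b)$ of degree $s$. These degrees therefore contribute at most $6\eta^2\rho^k\le6\delta/n$.

\paragraph*{Degree one.}
These terms contribute at most $2\eta\,\E_\ell[\mathbf 1_{\rm good}|z_\ell|]$, where $z_\ell=\E[\tr W\mid\ell]$. Apply Lemma~\ref{lem:variance} to each good transcript. Since $W$ is Haar distributed before conditioning,
\[
1=\E|\tr W|^2\ge\E_\ell\Big[\mathbf 1_{\rm good}\big(1+|z_\ell|^2-2^k\alpha^{k-1}\beta\big)\Big].
\]
Hence $\E_\ell[\mathbf 1_{\rm good}|z_\ell|^2]\le2^k\alpha^{k-1}\beta+n^{-3}$. Lemmas~\ref{lem:forward} and~\ref{lem:general}(b) allow us to take
\[
2^k\alpha^{k-1}\beta=\begin{cases}(20T/n)^k/n&\text{for type (F)},\\ 64\,(64L/n)^{k-1}/n&\text{for types (R) and (D)}.\end{cases}
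\]
By Cauchy--Schwarz, degree one contributes at most $16\sqrt\delta/n+2n^{-3/2}$.
\end{proof}

\subsection{Lower Bound for Modular DSEC}

\begin{theorem}\label{thm:lower}
Let $m\ge2$ be as in \eqref{eq:m}.
\begin{itemize}
\item[(a)] If $\varepsilon\le1/3$ and $d\varepsilon^2\ge2^k$, then $k$-module DSEC has cost $\Omega(d^{1-1/m}\varepsilon^{-2/m})$, with a universal constant.
\item[(b)] If $0<\gamma<1/2$ and $d\ge2^k$, then distinguishing $\omega\ge1-\gamma$ from $\omega\le\gamma$ with success probability $2/3$ has cost $\Omega(d^{1-1/m})$, with a constant depending only on $\gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
A protocol of cost zero solves neither task, and both claimed rates are at most $d$. We may therefore assume that $d$ is large. For $\varepsilon>1/400$, part (a) follows from part (b) with $\gamma=1/10$. So assume $\varepsilon\le1/400$ in part (a).

\paragraph*{Parameters for (a).}
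Take $D=\lfloor d/2\rfloor$, $r=\lfloor D/10\rfloor\ge d/25$ and $\eta=200\varepsilon\le1/2$. Pad each $X_i$ with an identity block of size $d-D$. If $W$ denotes the product before padding, then
\[
\sqrt\omega=|b+\tr W/d|,\qquad b=(d-D)/d\ge1/2.
\]
Recall that $\varepsilon\ge d^{-1/2}$ and that $d$ is large. Under $\nu_0$, we have $\sqrt\omega\le b+\varepsilon/2$ with probability at least $0.99$. Under $\nu_r$, Lemma~\ref{lem:trace}(a) gives $\sqrt\omega\ge b+7\varepsilon/2$ with probability at least $0.99$. The two ranges of $\omega$ are separated by at least $3\varepsilon$.

\paragraph*{Parameters for (b).}
Take $D=d$, $\zeta=\gamma/1000$, $r=\lfloor(1-\zeta)d\rfloor$ and $\eta=1-\zeta^2$. Lemma~\ref{lem:trace}(b) gives $\E\|W-I\|_1\le5\zeta d$. By Markov's inequality, $\omega\ge(1-\gamma/2)^2\ge1-\gamma$ with probability at least $0.99$ under $\nu_r$. Under $\nu_0$, we have $\omega\le\gamma$ with probability at least $0.99$. For the rest of the proof, set $\varepsilon=1$ in this case.

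\paragraph*{Adding the steps.}
In either case a successful protocol distinguishes $\nu_0$ from $\nu_r$. For some value of its public randomness, the two transcript distributions have total variation distance at least $0.3$.

Suppose its cost is at most $T:=\lfloor c_0d(d\varepsilon^2)^{-1/m}\rfloor$, for a small constant $c_0$. Then $\log d\le T\le c_0d$ for large $d$. To compare $\nu_j$ with $\nu_{j+1}$, condition on their common first $j$ steps. By Lemmas~\ref{lem:family} and~\ref{lem:density}, Proposition~\ref{prop:step} applies in dimension $n=D-j=\Omega(d)$. Average over the conditioning and sum over the at most $d$ steps. The total variation distance is at most
\[
C'\big(\sqrt{\delta'}+\delta'+d^{-1/2}\big),\qquad \delta'=d\eta^2(C'T/d)^m\le(\eta/\varepsilon)^2(C'c_0)^m.
\]
Here $C'$ is universal in (a) and depends only on $\gamma$ in (b). Since $\eta/\varepsilon\le200$, the bound is below $0.3$ for small $c_0$ and large $d$, uniformly in $m$. This is a contradiction.
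\end{proof}

\subsection{Technical Lemma for Forward Access}\label{sec:technical}

\begin{proof}[Proof of Lemma~\ref{lem:forward}]
Let $\cP$ be the space of polynomials in the entries of $X$ with values in the target space of $f$. Give it the Haar inner product, under which different homogeneous degrees are orthogonal. In this proof $\|\cdot\|$ denotes the associated norm and operator norm. Let $M_{ij}$ be multiplication by $X_{ij}$, and let $\partial_{ij}=\partial/\partial X_{ij}$. The adjoint $M_{ij}^*$ on $\cP$ lowers degree by one. We compute the commutator of $M^*$ and $M$ exactly.

\paragraph*{The commutator.}
The operators $E_{si}=\sum_jM_{sj}\partial_{ij}$ generate left multiplication, so Haar invariance gives $E_{si}^*=E_{is}$. They satisfy $[E_{si},M_{uv}]=\delta_{iu}M_{sv}$. Let $\mathbf E$ be the self-adjoint operator on $\C^n\otimes\cP$ whose $(i,s)$ block is $E_{si}$. On monomials of degree $t$, it exchanges the index in $\C^n$ with each of the $t$ row indices in turn. It is thus induced by a sum of $t$ swaps, and its spectrum in degree $t$ lies in $[-t,t]$. On degrees at most $T$, the operator $\mathbf G=(n+\mathbf E)^{-1}$ therefore exists and has norm at most $2/n$.

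Unitarity gives $\sum_sM^*_{sj}M_{sv}=\delta_{jv}$, and taking adjoints above gives $[M^*_{sj},E_{si}]=M^*_{ij}$. Hence
\begin{equation}\label{eq:partial}
\partial_{ij}=\sum_sM^*_{sj}E_{si}=\sum_s(n+\mathbf E)_{is}M^*_{sj}.
\end{equation}
Commute this identity with $M_{uv}$, and put $N_{jv}=\sum_sM_{sv}M^*_{sj}$. The result is
\[
\delta_{iu}\delta_{jv}=\sum_s(n+\mathbf E)_{is}[M^*_{sj},M_{uv}]+\delta_{iu}N_{jv}.
\]
The commutators and the $N_{jv}$ preserve degree. On degrees at most $T$ we conclude that
\begin{equation}\label{eq:comm}
[M^*_{ij},M_{uv}]=\mathbf G_{iu}\,(\delta_{jv}-N_{jv}).
\end{equation}

\paragraph*{Bounds on the lowering operators.}
The operator $\sum_{ij}M_{ij}\partial_{ij}$ multiplies a homogeneous polynomial by its degree. Inserting \eqref{eq:partial} shows that, for $g$ of degree at most $T$,
\begin{equation}\label{eq:number}
\sum_{ij}\|M^*_{ij}g\|^2\le\tau\|g\|^2,\qquad \tau:=2T/n.
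\end{equation}
Now $\langle g,N_{jv}g'\rangle=\sum_s\langle M^*_{sv}g,M^*_{sj}g'\rangle$. On degrees at most $T$, Cauchy--Schwarz and \eqref{eq:number} give
\begin{equation}\label{eq:N}
\big\|(N_{jv})_{j,v}\big\|\le\tau,\qquad \sum_{j,v}|\langle g,N_{jv}f\rangle|^2\le\tau^2\|g\|^2.
\end{equation}

\paragraph*{The splitting.}
We have $\Sigma_{uv,ij}=\langle f,M^*_{ij}M_{uv}f\rangle$. By \eqref{eq:comm}, $\Sigma=I/n+A+S\otimes I-H$, where
\[
A_{uv,ij}=\langle M^*_{uv}f,M^*_{ij}f\rangle,\qquad
S_{ui}=\langle f,\mathbf G_{iu}f\rangle-\frac{\delta_{iu}}n,\qquad
H_{uv,ij}=\langle f,\mathbf G_{iu}N_{jv}f\rangle.
\]
The Gram matrix $A$ has trace at most $\tau$. Projecting its vectors onto the unit vector $f$ shows that $A\succeq\kk\mu\bb\mu$.

The transpose of $H$ is a compression of the product of $\mathbf G$ and $(N_{jv})$, acting on $\C^n\otimes\C^n\otimes\cP$. So \eqref{eq:N} gives
\[
\|H\|_\infty\le2\tau/n,\qquad \|H\|_2^2\le\tau^2\sum_{i,u}\|\mathbf G_{ui}f\|^2\le4\tau^2/n.
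\]

Finally, $XX^\dagger=I$ implies $\tr_2\Sigma=I$, where $\tr_2$ traces out the column index. Therefore $S=(\tr_2H-\tr_2A)/n$. The map $Z\mapsto(\tr_2Z)\otimes I/n$ contracts both $\|\cdot\|_\infty$ and $\|\cdot\|_2$. It sends $A$ to an operator for which these norms are at most $\tau/n$ and $\tau/\sqrt n$. Thus $B=S\otimes I-H$ satisfies $\|B\|_\infty\le5\tau/n$ and $\|B\|_2\le5\tau/\sqrt n$. This is a $(5\tau,5\tau/n)$-splitting.
\end{proof}

\section{Upper Bound}\label{sec:upper}

The protocols for all three models pass a noisy description of a vector along each circuit.

\subsection{The Relay}

For $1/d\le\theta\le1/2$, a \emph{$\theta$-sketch} of a unit vector $\phi$ is a classically described random vector which, up to a phase, has the form $\sqrt y\,\phi+\sqrt{1-y}\,\xi$. Here $\xi$ is uniform on the unit sphere of $\phi^\perp$, and $y$ is independent of $\xi$, with
\begin{equation}\label{eq:sketch}
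\E y=\theta+(1-\theta)/d,\qquad \Var y\le2\theta/d.
\end{equation}

\begin{algorithm}[h]
\caption{One run of the relay}\label{alg:relay}
Draw a uniform unit vector $e\in\C^d$ publicly. Set $w_U=w_V=e$.\;
For $i=1,\dots,k_2$, the owner of $V_i$ replaces $w_V$ by a $\theta$-sketch of $V_iw_V$.\;
For $i=1,\dots,k_1-1$, the owner of $U_i$ replaces $w_U$ by a $\theta$-sketch of $U_iw_U$.\;
If $m=k$, the owner of $U_{k_1}$ does the same, and $x=|\langle w_V,w_U\rangle|^2$.\;
If $m=k-1$, the owner of $U_{k_1}$ instead evaluates $x=|\langle w_V,U_{k_1}w_U\rangle|^2$.\;
Return $Z=(x-1/d)/\theta^m$.\;
\end{algorithm}

\begin{lemma}\label{lem:relay}
If $\theta\le1/2$ and $\sigma:=1/(d\theta^m)\le1$, then Algorithm~\ref{alg:relay} satisfies $|\E Z-\omega|\le1/d$ and $\Var Z\le C\sigma$, for a universal $C$. Also, $\E x\le2\theta^m$.
\end{lemma}
\begin{proof}
The algorithm makes $m$ sketches. Let $x_j$ be the squared overlap that would result if the first $j$ were made and all later modules were applied exactly. Then $x_0=|\langle e,We\rangle|^2$ and $x_m=x$. Put $Z_j=(x_j-1/d)/\theta^j$.

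The second Haar moment gives
\[
\E x_0-\omega=\E\big|\langle e,We\rangle-\tr W/d\big|^2=\frac{1-\omega}{d+1}.
\]
It follows that
\begin{equation}\label{eq:input}
|\E Z_0-\omega|\le1/d,\qquad \E(x_0-\omega)^2\le4/d.
\end{equation}

Given the past, $x_j$ is distributed as $\big|\sqrt{yx_{j-1}}+\sqrt{(1-y)(1-x_{j-1})}\,g\big|^2$, where $g$ is one coordinate of a uniform unit vector in $\C^{d-1}$. Conditioning also on $y$, we find
\[
\E x_j-\frac1d=\frac{dy-1}{d-1}\Big(x_{j-1}-\frac1d\Big),\qquad \Var x_j\le\frac{4yx_{j-1}}d+\frac4{d^2}.
\]
By \eqref{eq:sketch}, $(Z_j)$ is a martingale. In particular, $\E x_j\le\theta^j+1/d\le2\theta^j$. Using $\E y\le2\theta$, we obtain
\[
\E(Z_j-Z_{j-1})^2\le\frac8{d\theta}\,\E Z_{j-1}^2+\frac{20}{d\theta^j}.
\]
Since $\theta\le1/2$, we have $m/(d\theta)\le\sigma$ and $\sum_{j\le m}1/(d\theta^j)\le2\sigma$. Iterating the inequality gives $\E Z_j^2\le41e^8$ for all $j$. Summing it then gives $\Var Z_m\le C\sigma$.
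\end{proof}

\subsection{Implementation in the Three Models}

\begin{theorem}\label{thm:upper}
Under the assumptions of Theorem~\ref{thm:main}, $k$-module DSEC can be solved at cost $O(d^{1-1/m}\varepsilon^{-2/m})$, with a universal constant.
\end{theorem}
\begin{proof}
Put $\theta_0=(d\varepsilon^2)^{-1/m}\le1/2$. The claimed cost is $O(\theta_0d)$, and $\theta_0d\ge\sqrt d$. For $\theta\in[\theta_0,1/2]$ we have $\sigma\le\varepsilon^2$. By Lemma~\ref{lem:relay}, the average of a constant number $R$ of runs is within $\varepsilon/2$ of $\omega$ with probability at least $0.95$. It remains to implement the runs.

\paragraph*{Forward access.}
Let $t=\lceil2\theta_0d\rceil\le d$. To sketch an output $\phi$, prepare $t$ copies and apply the covariant measurement whose outcome $w$ has density proportional to $|\langle w,\phi\rangle|^{2t}$. Then $y$ has law $\mathrm{Beta}(t+1,d-1)$, so \eqref{eq:sketch} holds with $\theta=t/(t+d)\in[\theta_0,1/2]$. The cost is $Rt$. A finite $(t+2)$-design can replace the continuous outcome set without changing any moment used in Lemma~\ref{lem:relay}.

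\paragraph*{Reversible access.}
Use the same sketches. The last laboratory evaluates $x$ by amplitude estimation~\cite{BHMT}. With $O(M)$ forward and inverse queries, this has error at most $2\pi\sqrt x/M+\pi^2/M^2$, with any fixed confidence. By Markov's inequality, $x\le200R\theta^m$ in all runs with probability at least $0.99$. For $M=\lceil K\sqrt d\rceil$, the resulting error in $Z$ is at most
\[
2\pi\sqrt{200R\sigma}/K+\pi^2\sigma/K^2.
\]
This is below $\varepsilon/2$ for a large constant $K$. The additional cost is $O(\sqrt d)$.

\paragraph*{Description access.}
Use a fresh public list of uniform unit vectors for each sketch. The laboratory broadcasts the index of the first vector $w$ with $|\langle w,\phi\rangle|^2\ge\theta_0$. Then $y=\theta_0+(1-\theta_0)y_0$ with $y_0\sim\mathrm{Beta}(1,d-1)$, so \eqref{eq:sketch} holds with $\theta=\theta_0$.

Each vector qualifies with probability $(1-\theta_0)^{d-1}\ge4^{-\theta_0d}$. Since $k\le\log_2d$, indices of $O(\theta_0d)$ bits suffice for all $Rm$ sketches with probability at least $0.99$. The last laboratory computes each $x$ exactly. It clips the average to $[0,1]$ and announces it to precision $\varepsilon/2$, using $O(\log(1/\varepsilon))$ bits.
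\end{proof}

Theorems~\ref{thm:lower}(a) and~\ref{thm:upper} together prove Theorem~\ref{thm:main}.

\section{Comparison with Quantum Links and Circuit Cutting}\label{sec:cut}

With quantum links, the laboratories can pass half of a maximally entangled state through each circuit and then perform a swap test. The test accepts with probability $(1+\omega)/2$. Thus $O(\varepsilon^{-2})$ queries and $O(\varepsilon^{-2}\log d)$ transmitted qubits per laboratory suffice, for every $k$. At $\varepsilon=1/3$ and $k=\lfloor\log_2(d/9)\rfloor$, Theorem~\ref{thm:main} shows that classical links instead require $\Theta(d)$ queries, even with inverses. They require $\Theta(d)$ bits when the modules are known locally.

Circuit cutting replaces the quantum wires between stages of a computation by classical messages~\cite{Peng,Lowe}. Our bounds determine the best possible cost of doing this with black-box unitary stages, when the target is one output probability.

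\begin{corollary}\label{cor:cut}
Let $m\ge2$ be as in \eqref{eq:m}, let $\varepsilon\le1/40$, and suppose $d\varepsilon^2\ge2^k$. The optimal cost of estimating $|\langle0|U_k\cdots U_1|0\rangle|^2$ to additive error $\varepsilon$, with one unitary in each laboratory and classical links, is $\Theta(d^{1-1/m}\varepsilon^{-2/m})$.
\end{corollary}
\begin{proof}
For the upper bound, run the relay with $e=|0\rangle$. Now $x_0$ is the target itself, and the analysis is unchanged.

For the lower bound, amplify the success probability to $0.9$. Draw a Haar unitary $G$ publicly, and run the protocol with $U_1G$ and $G^\dagger U_k$ in place of $U_1$ and $U_k$. It estimates $x_0$ for a uniform $e$. By \eqref{eq:input}, $|x_0-\omega|\le20/\sqrt d\le10\varepsilon$ with probability at least $0.99$. This solves $k$-module DSEC to error $11\varepsilon\le1/3$, so Theorem~\ref{thm:lower}(a) applies.
\end{proof}

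\section{Discussion}

In the range $d\varepsilon^2\ge2^k$, the cost of comparing modular unitary circuits has a simple interpretation. A laboratory that spends $T\le d$ queries or bits passes on a fraction of order $T/d$ of the signal. Estimation becomes possible when $(T/d)^m$ reaches $1/(d\varepsilon^2)$, up to a constant factor in $T$. The relay attains this with one message from each laboratory, and further interaction improves the cost by at most a constant factor.

Four questions are left open. First, our hard instances have $\omega$ close to $1$ but not equal to $1$. We do not know whether the same bounds hold for exact equivalence, as in the problem of~\cite{KL}. Second, our forward protocol uses collective measurements. For two devices these are unnecessary~\cite{ZWYXZ}, and it is natural to ask whether they become necessary with three. Third, the lower bounds apply to any class of channels containing the unitary ones, but the relay is analyzed only for unitary modules. Noisy modules may cost more. Finally, the range $d\varepsilon^2<2^k$, where tomography of individual output states becomes competitive, is not characterized here.

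\appendix
\section{Detailed proofs}

\subsection{Proof of Lemma~\ref{lem:general}}\label{app:general}

We use two inequalities, valid for $q\ge2$. H\"older's inequality, with interpolation between $\|F\|_{L^1}=1$ and $\|F\|_{L^2}\le e^{L/2}$, gives
\begin{equation}\label{eq:holder}
|\E[Fh]|\le e^{L/q}\|h\|_{L^q}.
\end{equation}
Next, suppose that $h$ is vector-valued and $-\Delta h=\kappa h$ with $\kappa>0$. Integrating by parts against $|h|^{q-2}h$ gives
\begin{equation}\label{eq:ibp}
\kappa\,\E|h|^q=\E\Big[|h|^{q-2}|\nabla h|^2+(q-2)|h|^{q-4}\sum_t(\re\langle h,\nabla_th\rangle)^2\Big].
\end{equation}
By Cauchy--Schwarz and H\"older, this implies
\begin{equation}\label{eq:eig}
\|h\|_{L^q}\le\sqrt{q/\kappa}\;\|\nabla h\|_{L^q}.
\end{equation}

\paragraph*{Part (a).}
For a finite-dimensional Hilbert space $\cK$ and a tensor $A\in\cK\otimes\cH_{a,b}\otimes\cH_{a,b}$, define
\[
h_A(X)=\sum_{I,J}A_{I,J}\,(X^{\otimes a}\otimes\bar X^{\otimes b})_{I,J}\in\cK.
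\]
Let $\Lambda_s$ be the supremum of $\|h_A\|_{L^q}/|A|$ over all such nonzero tensors with $a+b=s$. Then $\Lambda_0=1$.

Fixing one upper index of a tensor in $\cH_{a,b}$ gives a tensor in $\cH_{a-1,b}$. Hence the array $\partial h_A=(\partial h_A/\partial X_{ij})_{ij}$ equals $a\,h_{A'}$, where $A'$ has type $(a-1,b)$, has coefficient space $\cK\otimes\C^{n^2}$, and satisfies $|A'|=|A|$. The analogous statement holds for $\bar\partial h_A$, with the factor $b$.

The matrices $Y_tX$ form a complex orthonormal basis, so $|\nabla h_A|\le|\partial h_A|+|\bar\partial h_A|$. The eigenvalue of $h_A$ is at least $ns$. Therefore \eqref{eq:eig} gives
\[
\Lambda_s\le\sqrt{\frac q{ns}}\;s\,\Lambda_{s-1},\qquad\text{and so}\qquad \Lambda_s\le(qs/n)^{s/2}.
\]
The norm $\|\E[F\pi_{a,b}]\|_2$ is the supremum of $|\E[Fh_A]|$ over unit tensors $A$ with $\cK=\C$. Apply \eqref{eq:holder} with $q=\max\{2,L/s\}$, for which $e^{L/q}\le e^s$.

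\paragraph*{Part (b).}
We first prove a bound of Hanson--Wright type. For a Hermitian operator $Q$ on $\C^{n^2}$, put
\[
g(X)=Q\kk X,\qquad h(X)=\bb XQ\kk X-\tr Q/n.
\]
The function $g$ has eigenvalue $n$. It satisfies $|\nabla g|^2=\|Q\|_2^2$ and $\sum_t|\langle g,\nabla_tg\rangle|^2\le\|Q\|_\infty^2|g|^2$. Thus \eqref{eq:ibp} gives
\[
\|g\|_{L^q}^2\le\big(\|Q\|_2^2+q\|Q\|_\infty^2\big)/n.
\]
The function $h$ is a matrix coefficient of $\pi_{1,1}$. It has eigenvalue $2n$ and satisfies $|\nabla h|\le2|g|$. Using \eqref{eq:eig} and \eqref{eq:holder} with $q=L$, we get
\[
\big|\tr[Q(n\Sigma-I)]\big|\le4\big(\sqrt L\,\|Q\|_2+L\|Q\|_\infty\big).
\]
Part (a) gives $\|\mu\|_2^2\le8L/n$. So the operator $Y=n(\Sigma-\kk\mu\bb\mu)-I\succeq-I$ satisfies
\begin{equation}\label{eq:HW}
|\tr QY|\le12\big(\sqrt L\,\|Q\|_2+L\|Q\|_\infty\big).
\end{equation}

Write $Y=Y_++Y_0$, where $Y_+$ is the spectral part with eigenvalues greater than $24$. Let $r$ be the rank of $Y_+$, and take $Q$ in \eqref{eq:HW} to be its support projector. Then
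\[
24r\le\tr Y_+\le12(\sqrt{Lr}+L).
\]
This forces $r\le L$ and $\tr Y_+\le24L$. Next take $Q=Y_0$. Since $\|Y_0\|_\infty\le24$, we obtain $\|Y_0\|_2^2\le12\sqrt L\,\|Y_0\|_2+288L$, and hence $\|Y_0\|_2\le24\sqrt L$. The operators $A=\kk\mu\bb\mu+Y_+/n$ and $B=Y_0/n$ give the required splitting.\qed

\end{document}
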